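\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{setting}{Setting}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathcal C}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ep}{\varepsilon}
\newcommand{\heading}[1]{\begin{center}\large\textbf{#1}\end{center}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal transport and sharp Poincar\'e inequalities on a globally hyperbolic spacetime}
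\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We prove a Poincar\'e inequality for spacetimes. If the timelike Ricci curvature is at least $K$, then on a causally convex open set of timelike diameter $D$, every locally Lipschitz causal function $f$ admits a steep function $u$ with
$(\pi^2/D^2+K/2)\int|f-u|^2\le\int(1-|\nabla f|_g)_+^2$.
Conversely, this inequality implies the curvature bound. We find the optimal constant for every exponent $1\le p<\infty$, which gives Lorentzian counterparts of the theorems of Payne--Weinberger, Zhong--Yang and Lichnerowicz. Without any curvature assumption, we show that on relatively compact domains the Dirichlet energy of Metsch's cost function $c_2$ controls the distance to the causal functions. The proofs rest on a needle decomposition for causally related densities that requires no Kantorovich potential and allows lightlike needles.
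\end{abstract}

\section{Introduction}

The Poincar\'e inequality
\begin{align}
\inf_{c\in\R}\|f-c\|_{L^p(\Omega)}\le P\,\|\nabla f\|_{L^p(\Omega)} \label{classical}
\end{align}
turns averaged information on the gradient of a function into global information on the function. For $p=2$ and a convex Euclidean domain of diameter $D$, Payne and Weinberger \cite{PW} showed that one can take $P=D/\pi$. The same constant works on closed Riemannian manifolds of non-negative Ricci curvature \cite{ZY}, and Lichnerowicz \cite{Lich} found the best constant under a positive lower bound. For general bounds on curvature, dimension and diameter, the best constant is that of a one-dimensional problem \cite{Kroger,BQ,NV,Milman}.

Optimal transport explains all these results at once. Klartag \cite{Klartag} used a Kantorovich potential for the distance cost to cut a manifold into weighted geodesic segments, called needles, on each of which a given function of mean zero still has mean zero. This reduces \eqref{classical} to dimension one; see also \cite{CM17}.

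In this paper we ask what becomes of \eqref{classical} on a globally hyperbolic spacetime $(M,g)$ of dimension $n+1\ge2$, with volume measure $m$ and Lorentzian distance $d$. Taken literally the inequality is false: the function $f=t-x^1$ on Minkowski space satisfies $|\nabla f|_g=0$. The constants have to be replaced by a class adapted to the reverse triangle inequality.

We call a non-empty open set $\Omega\subseteq M$ a \emph{causal domain} if it is causally convex, that is, if $x\le z\le y$ and $x,y\in\Omega$ imply $z\in\Omega$. Its timelike diameter is $\diam(\Omega):=\sup_{\Omega\times\Omega}d$. For $\lambda\ge0$, a Borel function $u:\Omega\to\R$ is \emph{$\lambda$-steep} if
\begin{align*}
u(y)-u(x)\ge\lambda\, d(x,y)\quad\text{for all }x,y\in\Omega\text{ with }x\le y.
\end{align*}
We say \emph{causal} for $\lambda=0$ and \emph{steep} for $\lambda=1$. Steep functions play the role of $1$-Lipschitz functions, and causal functions are the objects of the first order calculus of \cite{Octet}. A smooth causal function is steep exactly when $|\nabla f|_g\ge1$. Our main result is the quantitative form of this fact, and it turns out to be equivalent to a lower Ricci bound.

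\begin{theorem}\label{main}
For $K\in\R$ the following are equivalent:
\begin{enumerate}[(i)]
\item $\Ric(v,v)\ge K|v|_g^2$ for all timelike vectors $v$.
\item Let $D\in(0,\infty]$ satisfy $\pi^2/D^2+K/2>0$ and let $\Omega$ be a causal domain with $\diam(\Omega)\le D$. Then for every locally Lipschitz causal function $f:\Omega\to\R$ there is a steep function $u:\Omega\to\R$ such that
\begin{align*}
\Big(\frac{\pi^2}{D^2}+\frac K2\Big)\int_\Omega|f-u|^2\,dm\le\int_\Omega\big(1-|\nabla f|_g\big)_+^2\,dm.
\end{align*}
\end{enumerate}
\end{theorem}

In particular, the strong energy condition ($K=0$) is equivalent to a Poincar\'e inequality with the Payne--Weinberger constant $D/\pi$. The statement involves no auxiliary Riemannian metric or time function. The domain may have infinite volume, and nothing is assumed about its boundary. The expression $\pi^2/D^2+K/2$ is a known Riemannian eigenvalue bound, see for instance \cite{AN}.

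Let us compare this with earlier work. McCann \cite{McCann} and Mondino and Suhr \cite{MS} characterized (i) by convexity of the entropy along displacement interpolations, and Farooqui \cite{Farooqui} related such conditions to the timelike Brunn--Minkowski inequality. Cavalletti and Mondino \cite{CM20} proved a timelike Poincar\'e inequality of a different kind: it compares a function with its averages along the rays issuing from a fixed achronal set. In Theorem \ref{main} no family of rays is given, and $u$ has to be steep along all causal curves at once. To our knowledge such an inequality was not known with any constant.

We also determine the best constants. For $1\le p<\infty$, let $P_p(K,n,D)\in(0,\infty]$ be the smallest $P$ such that
\begin{align}
\inf_{c\in\R}\|\varphi-c\|_{L^p(\xi^ndt)}\le P\,\|\varphi'\|_{L^p(\xi^ndt)} \label{onedim}
\end{align}
for all finite $L\in(0,D]$, all Lipschitz $\varphi:[0,L]\to\R$, and all continuous $\xi:[0,L]\to[0,\infty)$ which are positive on $(0,L)$ and satisfy $\xi''+\frac Kn\xi\le0$ in the sense of distributions. This is the problem that governs \eqref{classical} on Riemannian manifolds of dimension $n+1$. Its classical values include
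\begin{align*}
P_2(0,n,D)=\frac D\pi,\qquad P_2(K,n,\infty)^2=\frac{n}{(n+1)K}\quad(K>0).
\end{align*}

\begin{theorem}\label{sharp}
Assume that $\Ric(v,v)\ge K|v|_g^2$ for all timelike $v$ and that $P:=P_p(K,n,D)<\infty$. Let $\Omega$ be a causal domain with $\diam(\Omega)\le D$. Then for every locally Lipschitz causal function $f$ on $\Omega$ there is a steep function $u$ on $\Omega$ with
\begin{align}
\|f-u\|_{L^p(\Omega)}\le P\,\big\|(1-|\nabla f|_g)_+\big\|_{L^p(\Omega)}. \label{PI}
\end{align}
No smaller constant works for all such spacetimes of dimension $n+1$ and all such domains.
\end{theorem}

These theorems assume that $f$ is causal. To measure a failure of causality one needs a norm that does not vanish on the light cone. Such a norm is provided by the work of Metsch \cite{Metsch}, which is our starting point. He fixes a time function $\tau$ satisfying \eqref{splitting} below and considers, on causal vectors, the Lagrangians
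\begin{align*}
L_1(v)=d\tau(v)-|v|_g\quad\text{and}\quad L_2=L_1^2.
\end{align*}
Their minimal actions are $c_1(x,y)=\tau(y)-\tau(x)-d(x,y)$ and $c_2=c_1^2$, both set to $\infty$ unless $x\le y$. The cost $c_2$ is the analogue of the squared Riemannian distance, so it should come with a Dirichlet energy and a spectral gap. Set
\begin{align*}
\delta_\lambda f(x):=\sup\big\{(\lambda|v|_g-d_xf(v))_+\mid v\in T_xM\text{ causal},\ L_1(v)=1\big\}.
\end{align*}
Then $(\delta_0f)^2=4H_2(\cdot,-df)$, where $H_2$ is the Legendre transform of $L_2$. Thus $\int(\delta_0f)^2dm$ is the Dirichlet energy of $c_2$. It vanishes on the infinite dimensional cone of causal functions. The next theorem shows that it has a gap above this cone on every spacetime.

\begin{theorem}\label{general}
Let $\Omega$ be a relatively compact causal domain. There is $C<\infty$ such that, for all $\lambda\ge0$, all $1\le p<\infty$ and all locally Lipschitz $f:\Omega\to\R$, there is a $\lambda$-steep function $u$ on $\Omega$ with
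\begin{align*}
\|f-u\|_{L^p(\Omega)}\le C\,\|\delta_\lambda f\|_{L^p(\Omega)}.
\end{align*}
For $p=2$ and under the strong energy condition one can take $C=\Lambda/\pi$, where $\Lambda$ is the supremum of $L_1(\dot\gamma(t))$ over all maximizing causal geodesics $\gamma:[0,1]\to\Omega$ and all $t$.
\end{theorem}

For $\lambda=0$ the closest result we know is the directed Poincar\'e inequality of Ferreira Pinto \cite{FP} for coordinatewise monotone functions on a cube. It suggested the form of Theorem \ref{general}, and it also uses a quadratic cost restricted to ordered pairs. Its proof treats one coordinate after another, which is not possible for a field of round cones.

All three theorems follow from a Lorentzian version of Klartag's decomposition.

\begin{definition}\label{needle}
A \emph{needle} is a pair $\eta=(\gamma,\rho)$, where $\gamma:[0,1]\to M$ is an affinely parametrized maximizing causal geodesic or a constant curve, and $\rho$ is a continuous probability density on $[0,1]$ such that $\xi:=\rho^{1/n}$ satisfies
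\begin{align}
\xi''+\tfrac1n\Ric(\dot\gamma,\dot\gamma)\,\xi\le0 \label{ray}
\end{align}
in the sense of distributions on $(0,1)$. We also write $\eta$ for the measure $\gamma_\#(\rho\,dt)$. The \emph{flux} of $w\in L^1(\eta)$ along $\eta$ is
\begin{align*}
\sigma_w(t):=\int_t^1w(\gamma(s))\rho(s)\,ds.
\end{align*}
\end{definition}

For $w\in L^1(\Omega)$, let $\ell(w)$ be the supremum of $\int d(x,y)\,d\Pi(x,y)$ over all couplings $\Pi$ of $w_-m$ and $w_+m$ that are concentrated on $\{x\le y\}$. We call $w$ \emph{admissible} if such a causal coupling exists, and we put $\ell(w)=-\infty$ otherwise.

\begin{theorem}\label{localization}
Let $\Omega$ be a relatively compact causal domain and let $w\in L^1(\Omega)$ be admissible. Then there is a finite Borel measure $Q$ on the space of needles in $\overline\Omega$ such that:
\begin{enumerate}[(i)]
\item $m|_\Omega=\int\eta\,dQ(\eta)$.
\item For $Q$-a.e.\ needle, $\sigma_w(0)=0$ and $\sigma_w\ge0$ on $[0,1]$.
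\item $\displaystyle\int\Big(|\dot\gamma|_g\int_0^1\sigma_w\,dt\Big)dQ=\ell(w)$.
\end{enumerate}
\end{theorem}

By (ii), on each needle $w_-$ can be transported onto $w_+$ towards the future. By (iii), these transports together are optimal. Unlike in Klartag's theorem, we do not claim that the needles are pairwise disjoint; integral inequalities do not need this.

Timelike needle decompositions are due to Cavalletti and Mondino \cite{CM20,CM24} and to Braun and McCann \cite{BM}, even in non-smooth spaces. Versions adapted to a pair of measures appear in \cite[Section 6]{CM24} and in Akdemir's work \cite{Akdemir}. They start from a potential or from a chronological optimal coupling. Null needles on a given null hypersurface are studied in \cite{CMM}. In our application $w$ comes from the Hahn--Banach theorem, so we know nothing about it beyond admissibility. The existence results for potentials of Kell and Suhr \cite{KS} and Metsch \cite{Metsch} require strict timelikeness and a connected support, and in general there is no potential \cite{KS}. Moreover, the Lipschitz regularity of the transport directions is lost at the light cone \cite{Suhr,KS}.

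We get around this with two observations. First, adding an arbitrarily small multiple of a Geroch volume function \cite{Geroch} to $w$ always produces a potential. Second, if needles are parametrized on $[0,1]$ rather than by proper time, they form a compact space up to and including the light cone, whatever the curvature.

Theorem \ref{localization} also solves the equation $-\operatorname{div}J=w$ by a causal current with the integrability of the source. This is an analogue of the Euclidean estimates for the transport density \cite{DP,Santambrogio}.

\begin{corollary}\label{current}
Let $\Omega$ be a relatively compact causal domain and $h$ a Riemannian metric on $M$. There is $C<\infty$ such that, for $1\le p\le\infty$ and admissible $w\in L^p(\Omega)$, there is a Borel vector field $J$ on $\Omega$, causal or zero almost everywhere, with
\begin{align*}
\int_\Omega d\phi(J)\,dm=\int_\Omega\phi w\,dm\quad\text{for all }\phi\in C^1(M),\qquad\big\||J|_h\big\|_{L^p(\Omega)}\le C\|w\|_{L^p(\Omega)}.
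\end{align*}
\end{corollary}

The plan is as follows. Chapter 2 fixes notation and records the duality formula. Chapter 3 treats the space of needles. In Chapter 4 we construct potentials for the perturbed problem, and in Chapter 5 we prove Theorem \ref{localization} and Corollary \ref{current}. Chapter 6 contains the proofs of Theorems \ref{main}, \ref{sharp} and \ref{general}. Some one-dimensional computations are deferred to the appendix.

\section{Preliminaries}

\heading{Spacetimes}

Throughout, $(M,g)$ is smooth and globally hyperbolic, with signature $(-,+,\dots,+)$. Causal and timelike vectors are understood to be future directed, $\overline\C\subseteq TM$ is the set of vectors that are causal or zero, and $|v|_g:=\sqrt{|g(v,v)|}$. We write $J^+=\{x\le y\}$ and $I^+=\{x\ll y\}$ for the causal and chronological relations.

We use the following standard facts \cite{ONeill,Minguzzi}. The set $J^+$ is closed, and $J^+(E)\cap J^-(E)$ is compact for compact $E$. The distance $d$ is finite, continuous and satisfies the reverse triangle inequality. Causally related points are joined by a maximizing geodesic. Every point has arbitrarily small causally convex open neighborhoods.

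We fix a smooth timelike vector field $X$, a complete Riemannian metric $h$ and, as in \cite[Section 2]{Metsch} and \cite{BS}, a smooth function $\tau$ with
\begin{align}
d\tau(v)\ge\max\{2|v|_g,|v|_h\}\quad\text{for }v\in\overline\C. \label{splitting}
\end{align}
Thus $\tau$ is steep, $L_1(v)\ge|v|_h/2$, and causal curves in a compact set have uniformly bounded $h$-length.

On a convex normal neighborhood $U$, the function
$q(x,y):=-g(\exp_x^{-1}y,\exp_x^{-1}y)$
is smooth and symmetric, and the Gauss lemma gives
\begin{align}
d_x\big(q(\cdot,y)\big)=2g(\exp_x^{-1}y,\cdot). \label{gauss}
\end{align}
If $\exp_x^{-1}y$ is timelike, then $x\ll y$ and $d(x,y)\ge\sqrt{q(x,y)}$.

\begin{remark}\label{sandwich}
Every point of a causal domain $\Omega$ has an open neighborhood $B\subseteq\Omega$ for which there are non-empty open sets $A^\pm\Subset\Omega$ with $A^-\times B\subseteq I^+$ and $B\times A^+\subseteq I^+$. Every causal function $u$ then satisfies
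\begin{align*}
u(x)\le u(z)\le u(y)\quad\text{for }x\in A^-,\ z\in B,\ y\in A^+.
\end{align*}
\end{remark}

\heading{Optimal transport}

On a relatively compact set, maximizing $\int d\,d\Pi$ among causal couplings is the same as minimizing $\int c_1\,d\Pi$. A maximizer is called \emph{optimal}. Elements of $L^1(\Omega)$ are represented by Borel functions that vanish outside $\Omega$. We need the following known form of Kantorovich duality.

\begin{lemma}\label{duality}
Let $\Omega$ be a relatively compact causal domain and $w\in L^1(\Omega)$. Then
\begin{align*}
\ell(w)=\inf\Big\{\int_\Omega uw\,dm\mid u:\Omega\to\R\text{ bounded and steep}\Big\}.
\end{align*}
If $w$ is admissible, then $0\le\ell(w)<\infty$ and an optimal coupling exists.
\end{lemma}
\begin{proof}
If $\int w\,dm\ne0$, both sides are $-\infty$. Let $\int w\,dm=0$. Integrating the steepness inequality against a causal coupling gives ``$\le$''. The cost that equals $-d$ on $J^+$ and $\infty$ elsewhere is lower semi-continuous and bounded below on $\overline\Omega\times\overline\Omega$. By \cite[Theorems 4.1 and 5.10(i)]{Villani}, the transport problem has a solution, and $\ell(w)$ is the infimum of $\int(bw_+-aw_-)\,dm$ over $a,b\in C(\overline\Omega)$ with $b(y)-a(x)\ge d(x,y)$ for $x\le y$. For such a pair, the function
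\begin{align*}
u(z):=\max\{a(x)+d(x,z)\mid x\in\overline\Omega,\ x\le z\}
\end{align*}
is upper semi-continuous and steep, and $a\le u\le b$. This gives ``$\ge$''.
\end{proof}

\section{The space of needles}

For a compact set $E\subseteq M$, let $\mathcal N(E)$ be the set of needles with $\gamma([0,1])\subseteq E$. We give it the metrizable topology of $C^1$-convergence of $\gamma$ and $L^1$-convergence of $\rho$.

\begin{lemma}\label{geodesics}
The maximizing causal or constant geodesics $\gamma:[0,1]\to E$ form a compact set in the $C^1$-topology. In particular, there is $\kappa>0$ such that $\Ric(\dot\gamma,\dot\gamma)\ge-n\kappa^2$ along all of them.
\end{lemma}
\begin{proof}
For non-constant $\gamma$, the geodesic equation gives $|\frac d{dt}\log|\dot\gamma|_h|\le C|\dot\gamma|_h$ with $C=C(E)$. The $h$-length of $\gamma$ is at most some $l=l(E)$. Hence $\max|\dot\gamma|_h\le e^{Cl}\min|\dot\gamma|_h\le le^{Cl}$. By the geodesic equation and the Arzel\`a--Ascoli theorem, every sequence has a subsequence converging in $C^1$ to a geodesic. The conditions $\dot\gamma\in\overline\C$ and $|\dot\gamma|_g=d(\gamma(0),\gamma(1))$ pass to the limit.
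\end{proof}

\begin{lemma}\label{density}
Let $(\gamma,\rho)$ be a needle with $\Ric(\dot\gamma,\dot\gamma)\ge-n\kappa^2$, where $\kappa>0$. Let $t_0$ be a maximum point of $\rho$ and set $C_\kappa:=\cosh(\kappa/2)^n$. Then:
\begin{enumerate}[(i)]
\item $\xi(t)\ge\xi(t_0)\sinh(\kappa\min\{t,1-t\})/\sinh\kappa$. In particular, $\rho>0$ on $(0,1)$.
\item $\rho(s)\le C_\kappa\,\rho(t)$ whenever $t$ lies between $s$ and $t_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\xi''\le\kappa^2\xi$. For $0\le r<s\le1$ and $t\in[r,s]$ this implies
\begin{align*}
\xi(t)\ge\frac{\xi(r)\sinh(\kappa(s-t))+\xi(s)\sinh(\kappa(t-r))}{\sinh(\kappa(s-r))}.
\end{align*}
Indeed, on a maximal interval where the difference of the two sides is negative, this difference would be concave with zero boundary values, which is impossible. Taking $[r,s]=[0,t_0]$ or $[t_0,1]$ gives (i). The coefficients of $\xi(r)$ and $\xi(s)$ add up to at least $1/\cosh(\kappa/2)$, which gives (ii).
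\end{proof}

\begin{proposition}\label{compact}
The space $\mathcal N(E)$ is compact.
\end{proposition}
\begin{proof}
Let $(\gamma_k,\rho_k)$ be a sequence in $\mathcal N(E)$. By Lemma \ref{geodesics} we may assume that $\gamma_k\to\gamma$ in $C^1$. Since $\int\rho_k\,dt=1$, Lemma \ref{density}(i) bounds the functions $\xi_k$ uniformly. Hence $\xi_k-Ct^2$ is concave for a fixed $C$. A subsequence of $(\xi_k)$ therefore converges boundedly, and locally uniformly on $(0,1)$, to a function $\xi$. As $\xi-Ct^2$ is bounded and concave, $\xi$ extends continuously to $[0,1]$. The normalization and \eqref{ray} pass to the limit.
\end{proof}

We will use two Poincar\'e inequalities on needles.

\begin{lemma}\label{needlePI}
Let $(\gamma,\rho)$ be a needle and let $\varphi:[0,1]\to\R$ be Lipschitz.
\begin{enumerate}[(i)]
\item With $\kappa$ as in Lemma \ref{density} and $1\le p<\infty$,
\begin{align*}
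\inf_c\|\varphi-c\|_{L^p(\rho)}\le C_\kappa^{1/p}\|\varphi'\|_{L^p(\rho)}.
\end{align*}
\item Let $F,\delta:[0,1]\to[0,\infty)$ be Borel functions with $F\le D$, $\Ric(\dot\gamma,\dot\gamma)\ge KF^2$ and $|\varphi'|\le F\delta$ a.e. If $\Theta:=\max\{\pi^2/D^2+K/2,\ (n+1)K/n\}$ is positive, then
\begin{align*}
\Theta\,\inf_c\|\varphi-c\|^2_{L^2(\rho)}\le\|\delta\|^2_{L^2(\rho)}.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
H\"older's inequality and Lemma \ref{density}(ii) give $|\varphi(s)-\varphi(t_0)|^p\rho(s)\le C_\kappa\int_0^1|\varphi'|^p\rho\,dt$. Integration in $s$ proves (i). Part (ii) is a classical computation, which we give in the appendix.
\end{proof}

\section{Existence of potentials}

\begin{setting}
In this chapter and the next, $\Omega$ is a relatively compact causal domain.
\end{setting}

\begin{definition}
Let $w\in L^1(\Omega)$ be admissible and let $\Pi$ be an optimal coupling. A \emph{potential} for $\Pi$ is a steep function $u:\Omega\to\R$ with $u(y)-u(x)=d(x,y)$ for $\Pi$-a.e.\ $(x,y)$.
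\end{definition}

No integrability is required. The function $\tau-u$ is the counterpart, for the cost $c_1$, of a weak Kantorovich potential in the sense of \cite{Metsch}.

Consider the bounded Borel function
\begin{align*}
G(z):=m(J^-(z)\cap\Omega)-m(J^+(z)\cap\Omega),\qquad z\in\Omega.
\end{align*}
By Fubini's theorem, every bounded causal function $u$ satisfies
\begin{align}
\int_\Omega uG\,dm=\int_{J^+\cap(\Omega\times\Omega)}\big(u(y)-u(x)\big)\,dm(x)\,dm(y)\ge0. \label{geroch}
\end{align}

\begin{proposition}\label{perturbation}
Let $w$ be admissible and set $w_\ep:=w+\ep G$ for $\ep>0$. Then $w_\ep$ is admissible and each of its optimal couplings has a potential. Moreover, $\ell(w_\ep)\to\ell(w)$ as $\ep\to0$.
\end{proposition}
\begin{proof}
Lemma \ref{duality} and \eqref{geroch} give $\ell(w_\ep)\ge\ell(w)\ge0$, so $w_\ep$ is admissible. As an infimum of continuous linear functionals, $\ell$ is upper semi-continuous on $L^1(\Omega)$. Hence $\ell(w_\ep)\to\ell(w)$.

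Fix $\ep$, an optimal coupling $\Pi$ for $w_\ep$, and bounded steep functions $u_k$ with $\int u_kw_\ep\,dm\to\ell(w_\ep)$. The functions $u_k(y)-u_k(x)-d(x,y)$ are non-negative $\Pi$-a.e.\ and their $\Pi$-integrals tend to $0$. After passing to a subsequence,
\begin{align}
u_k(y)-u_k(x)\to d(x,y)\quad\Pi\text{-a.e.} \label{calibrated}
\end{align}
Since $\int u_kw\,dm\ge0$, the integrals $\int u_kG\,dm$ are bounded above. For $B$ and $A^\pm$ as in Remark \ref{sandwich}, \eqref{geroch} gives
\begin{align*}
m(A^-)\,m(A^+)\,\Big(\sup_Bu_k-\inf_Bu_k\Big)\le\int_\Omega u_kG\,dm.
\end{align*}
So the oscillation of $u_k$ is locally bounded, uniformly in $k$.

Choose a point in each connected component of $\Omega$, and subtract a constant from $u_k$ on each component so that $u_k$ vanishes at these points. Causally related points of $\Omega$ lie in the same component, so steepness and \eqref{calibrated} are preserved. By connectedness, $(u_k)$ is now bounded at every point. Thus $u:=\limsup_ku_k$ is real-valued, Borel and steep, and by \eqref{calibrated} it is a potential.
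\end{proof}

For measures with disjoint supports, the next statement is due to Kell and Suhr \cite[Theorem 2.12]{KS}. It comes from the square root growth of $d$ at the light cone, which is also the mechanism behind the main theorem of \cite{Metsch}. We use monotonicity in place of their chain argument.

\begin{proposition}\label{timelike}
An optimal coupling $\Pi$ that has a potential $u$ is concentrated on $I^+$.
\end{proposition}
\begin{proof}
The marginals of $\Pi$ are mutually singular, so $\Pi$ does not charge the diagonal. Let $x_s$ be the image of $x$ under the flow of $-X$ at time $s$, and consider the Borel set
\begin{align*}
Y:=\{x\in\Omega\mid k\,(u(x)-u(x_{1/k}))\to\infty\text{ as }k\to\infty\}.
\end{align*}
Along each flow line $u$ is monotone, so it has a finite derivative almost everywhere. Fubini's theorem in flow boxes gives $m(Y)=0$.

Now let $x\le y$ be distinct points of $\Omega$ with $u(y)-u(x)=d(x,y)=0$. Choose $y'\ne x$ close to $x$ on a lightlike geodesic from $x$ to $y$. Then $q(x,y')=0$, and \eqref{gauss} gives
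\begin{align*}
\tfrac d{ds}\big|_{s=0}\,q(x_s,y')=-2g(\exp_x^{-1}y',X)>0.
\end{align*}
Hence, for some $c>0$ and all small $s>0$,
\begin{align*}
u(x)-u(x_s)=u(y)-u(x_s)\ge d(x_s,y)\ge d(x_s,y')\ge c\sqrt s.
\end{align*}
So $x\in Y$. Since the first marginal of $\Pi$ is absolutely continuous, such pairs form a $\Pi$-null set.
\end{proof}

\section{Needle decomposition -- Proof of Theorem \ref{localization}}

We begin with the case where a potential exists. Here we follow the Riemannian arguments of \cite{FM,Klartag}; see \cite{CM24,BM} for Lorentzian versions. We give the proof because our potential may be discontinuous, and because we need \eqref{ray} without a lower curvature bound.

\begin{proposition}\label{withpotential}
Theorem \ref{localization} holds for $w$ if some optimal coupling $\Pi$ has a potential $u$.
\end{proposition}
\begin{proof}
By a \emph{ray} we mean a unit speed timelike geodesic $\gamma:(a,b)\to\Omega$ with $u(\gamma(t))=t$, defined on an open interval that is maximal with this property. By steepness, rays are maximizing. A ray has finite $h$-length, so it converges at both ends and extends to a maximizing geodesic $[a,b]\to\overline\Omega$. We call $\gamma(a)$ and $\gamma(b)$ its endpoints. Let $T$ be the union of all rays.

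If the increase of $u$ along a timelike geodesic segment in $\Omega$ equals its length, then by steepness the same holds for all subsegments. The interior of the segment is then part of a ray.

\step{Step 1: Regularity of $u$ on $T$.}
For $j\in\N$, let $S_j$ be the set of $x\in\Omega$ with $d_h(x,M\setminus\Omega)\ge1/j$ for which there is a unit timelike $v\in T_xM$ such that $|v|_h\le j$, $\exp_x(sv)\in\Omega$ for $|s|\le1/j$, and $u(\exp_x(\pm v/j))=u(x)\pm1/j$. Then $T=\bigcup_jS_j$.

Fix $j$, a point of $\Omega$, a convex normal coordinate neighborhood $U\subseteq\Omega$ of this point, and a smaller neighborhood $O\Subset U$. The unit timelike vectors over $\overline O$ with $|v|_h\le j$ form a compact set. So there is $r\in(0,1/j]$ such that their geodesics stay in $U$ for $|s|\le r$. Let $x\in S_j\cap O$, let $v$ be as above and put $x^\pm:=\exp_x(\pm rv)$. For $z$ in a ball around $x$ whose radius is independent of $x$, steepness gives
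\begin{align*}
u(x)-r+\sqrt{q(z,x^-)}\le u(z)\le u(x)+r-\sqrt{q(z,x^+)}.
\end{align*}
On this ball both bounds are smooth in $z$, with uniformly bounded second derivatives. At $z=x$ both have the value $u(x)$ and, by \eqref{gauss}, the differential $-g(v,\cdot)$. Thus $u$ is differentiable at $x$, $v=-\nabla u(x)$, and in coordinates
\begin{align}
|u(z)-u(x)-d_xu(z-x)|\le C|z-x|^2. \label{taylor}
\end{align}
In particular, $v$ is determined by $x$, so distinct rays are disjoint.

Let $x,x'\in S_j\cap O$ be close. By \eqref{taylor}, the affine approximations of $u$ at $x$ and $x'$ differ by at most $5C|x-x'|^2$ on the ball of radius $|x-x'|$ around $x$. Hence $|d_xu-d_{x'}u|\le5C|x-x'|$. So $\nabla u$ is locally Lipschitz on $S_j$. After shrinking $O$, Whitney's extension theorem \cite[Chapter VI, Theorem 4]{Stein} gives a $C^{1,1}$-function whose value and differential agree with those of $u$ on $S_j\cap O$. Using its level sets, we see that each set $S_j\cap O\cap\{u=t\}$ lies in a spacelike $C^{1,1}$-hypersurface whose future unit normal equals $-\nabla u$ on this set.

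\step{Step 2: Parametrization of the rays.}
The set $S_j$ is the injective projection of a Borel subset of $TM$. By the Lusin--Souslin theorem, $S_j$ and $\nabla u|_T$ are Borel. Let $\gamma_x:(a(x),b(x))\to\Omega$ be the ray through $x\in T$. The functions $a$ and $b$ are Borel, since they can be computed by testing rational parameters.

Every ray meets $S_j\cap\{u=t\}$ for some $j$ and some rational $t$. By Step 1 we obtain countably many Borel sets $Z_i\subseteq T\cap\{u=t_i\}$ which together meet every ray. Each $Z_i$ lies in a spacelike $C^{1,1}$-hypersurface $\Sigma_i$ whose future unit normal $N_i$ is the velocity of the rays on $Z_i$. We remove from $Z_i$ the Borel set of points whose ray meets some $Z_k$ with $k<i$. Then every ray meets exactly one $Z_i$, in exactly one point.

The map
\begin{align*}
\Phi_i(z,t):=\exp_z\big((t-t_i)N_i(z)\big)
\end{align*}
is locally Lipschitz on its open domain in $\Sigma_i\times\R$. It maps $\{(z,t)\mid z\in Z_i,\ a(z)<t<b(z)\}$ injectively onto the union of the rays through $Z_i$. Let $\mathcal H_i$ be the induced volume measure on $\Sigma_i$. The graphs of $a$ and $b$ over $Z_i$ are null for $\mathcal H_i\otimes dt$. Hence the endpoints of all rays form an $m$-null set.

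At $\mathcal H_i$-a.e.\ $z$ the field $N_i$ is differentiable, with symmetric shape operator. For such $z\in Z_i$, the map $\Phi_i$ is differentiable at $(z,t)$ for all $t\in[a(z),b(z)]$. In a parallel orthonormal frame of $\dot\gamma_z^\perp$, its differential in $z$ is the matrix solution $A_z(t)$ of the Jacobi equation with $A_z(t_i)=\operatorname{Id}$ and $A_z'(t_i)$ equal to the shape operator. The area formula gives, for Borel $\phi\ge0$,
\begin{align}
\int_T\phi\,dm=\sum_i\int_{Z_i}\int_{a(z)}^{b(z)}\phi(\gamma_z(t))\,|\det A_z(t)|\,dt\,d\mathcal H_i(z). \label{area}
\end{align}

\step{Step 3: The densities.}
We claim that, for a.e.\ $z\in Z_i$, the matrix $A_z(t)$ is invertible for all $t\in(a(z),b(z))$. For rationals $a'<b'$ put $Z(a',b'):=\{z\in Z_i\mid a(z)<a',\ b(z)>b'\}$. Almost every $z$ is a differentiability point of $N_i$ and a density point of each of these sets that contains it. Fix such a $z$ and $t\in(a(z),b(z))$, and choose $a'<t<b'$ with $z\in Z(a',b')$.

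For $z'\in Z(a',b')$ near $z$, the points $\Phi_i(z',t)$ lie in one set $S_j$. By Step 1, the velocity of the ray at such a point is a Lipschitz function of the point. Following the geodesics to the parameter $t_i$, we obtain
\begin{align*}
|z'-z|\le C\,|\Phi_i(z',t)-\Phi_i(z,t)|.
\end{align*}
Since $z$ is a density point, such points $z'$ approach $z$ from every direction. So $A_z(t)$ is injective, as claimed.

The matrix $B:=A_z'A_z^{-1}$ is symmetric at $t_i$ and solves the Riccati equation, so it is symmetric throughout and $(\tr B)'+\tr(B^2)+\Ric(\dot\gamma_z,\dot\gamma_z)=0$. For $\xi:=(\det A_z)^{1/n}$, the inequality $(\tr B)^2\le n\tr(B^2)$ gives
\begin{align*}
\frac{\xi''}{\xi}=\frac{(\tr B)'}n+\frac{(\tr B)^2}{n^2}\le-\frac1n\Ric(\dot\gamma_z,\dot\gamma_z).
\end{align*}
Let $m_z:=\int_{a(z)}^{b(z)}\det A_z\,dt$. After an affine change of parameter, the closed ray with the probability measure $m_z^{-1}\det A_z\,dt$ is therefore a needle $\eta_z$. It is a Borel function of $z$.

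Let $Q$ be the sum of the push-forwards of the measures $m_z\,d\mathcal H_i(z)$ on $Z_i$ under $z\mapsto\eta_z$, plus the push-forward of $m|_{\Omega\setminus T}$ under the map that sends $x$ to the needle $\gamma\equiv x$, $\rho\equiv1$. Then (i) follows from \eqref{area}.

\step{Step 4: The flux.}
By Proposition \ref{timelike}, $\Pi$-a.e.\ $(x,y)$ satisfies $u(y)-u(x)=d(x,y)>0$. A maximizing geodesic from $x$ to $y$ lies in $\Omega$, and its interior is part of a ray. Both marginals of $\Pi$ are absolutely continuous and the endpoints are negligible. So $\Pi$-a.e.\ $x$ and $y$ lie on the same ray. In particular $w=0$ a.e.\ on $\Omega\setminus T$, and $\sigma_w\equiv0$ on $Q$-a.e.\ constant needle.

For $t\in[-\infty,\infty)$ put
\begin{align*}
s_z(t):=\int_{(a(z),b(z))\cap(t,\infty)}w(\gamma_z(r))\det A_z(r)\,dr.
\end{align*}
Let $Z\subseteq Z_i$ be Borel and let $T_Z$ be the union of the rays through $Z$. By \eqref{area} and the preceding paragraph,
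\begin{align}
\int_Zs_z(t)\,d\mathcal H_i(z)=\int_{T_Z\cap\{u>t\}}w\,dm=\Pi\big(\{x\in T_Z,\ u(x)\le t<u(y)\}\big). \label{flux}
\end{align}
The right side is non-negative, and it vanishes for $t=-\infty$. As $Z$ is arbitrary, for a.e.\ $z$ we get $s_z(-\infty)=0$ and $s_z(t)\ge0$ for all rational $t$, hence for all $t$. This is (ii).

Finally, take $Z=Z_i$ in \eqref{flux}, integrate over $t\in\R$ and sum over $i$. The left side becomes the integral in (iii), and the right side becomes $\int(u(y)-u(x))\,d\Pi=\ell(w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{localization}]
By Propositions \ref{perturbation} and \ref{withpotential}, for each $\ep>0$ there is a measure $Q_\ep$ satisfying (i)--(iii) for $w_\ep$. These measures have mass $m(\Omega)$ and live on the compact space $\mathcal N(\overline\Omega)$. Along a sequence $\ep\to0$ they converge weakly to a measure $Q$.

For $\phi\in C(\overline\Omega)$, the map $\eta\mapsto\sigma_\phi$ is continuous from $\mathcal N(\overline\Omega)$ to $C([0,1])$. Since $\sigma_\phi(0)=\int\phi\,d\eta$, the measure $Q$ satisfies (i).

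For any measure $Q'$ satisfying (i) and any $\phi\in L^1(\Omega)$, define
\begin{align*}
\mathcal E(Q',\phi):=\int\Big(|\sigma_\phi(0)|+\max_{[0,1]}(\sigma_\phi)_-\Big)dQ',\qquad
\mathcal F(Q',\phi):=\int\Big(|\dot\gamma|_g\int_0^1\sigma_\phi\,dt\Big)dQ'.
\end{align*}
We have $\max|\sigma_\phi-\sigma_\psi|\le\int|\phi-\psi|\,d\eta$. By (i), both functionals are therefore Lipschitz in $\phi\in L^1(\Omega)$, with constants $2$ and $\diam(\Omega)$ independent of $Q'$. For $\phi\in C(\overline\Omega)$ they are weakly continuous in $Q'$. Since $C(\overline\Omega)$ is dense in $L^1(\Omega)$ and $w_\ep\to w$ in $L^1(\Omega)$, it follows that
\begin{align*}
\mathcal E(Q,w)=\lim\mathcal E(Q_\ep,w_\ep)=0,\qquad
\mathcal F(Q,w)=\lim\mathcal F(Q_\ep,w_\ep)=\lim\ell(w_\ep)=\ell(w).
\end{align*}
These are (ii) and (iii).
\end{proof}

\begin{remark}\label{consequences}
\begin{enumerate}[(a)]
\item By (i) and Lemma \ref{density}(i), a property that holds $m$-a.e.\ in $\Omega$ holds at $\gamma(t)$ for a.e.\ $t$, on $Q$-a.e.\ needle.
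\item Since $\sigma_w(0)=\sigma_w(1)=0$, integration by parts gives, for Lipschitz $\varphi:[0,1]\to\R$ and $c\in\R$,
\begin{align}
\int_0^1\varphi'\sigma_w\,dt=\int_0^1(\varphi-c)\,(w\circ\gamma)\,\rho\,dt. \label{parts}
\end{align}
\item Lightlike needles cannot be avoided. In Minkowski space, let $w=1_{B+v}-1_B$ for a ball $B$ and a lightlike vector $v$. The linear causal function $u=-g(v,\cdot)$ satisfies $\int uw\,dm=0$. By \eqref{parts}, almost every needle with non-zero flux is parallel to $v$.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Corollary \ref{current}]
Let $Q$ be given by Theorem \ref{localization}, let $\kappa$ be given by Lemma \ref{geodesics} for $E=\overline\Omega$, and let $p'$ be the dual exponent. For $Q$-a.e.\ needle, write $\sigma_w(t)=\int_t^1(w\circ\gamma)\rho\,ds$ if $t\ge t_0$ and $\sigma_w(t)=-\int_0^t(w\circ\gamma)\rho\,ds$ if $t\le t_0$. H\"older's inequality and Lemma \ref{density}(ii) give $\sigma_w(t)\le(C_\kappa\rho(t))^{1/p'}\|w\|_{L^p(\eta)}$. Hence
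\begin{align}
\|\sigma_w/\rho\|_{L^p(\rho)}\le C_\kappa\|w\|_{L^p(\eta)}. \label{fluxbound}
\end{align}
For bounded Borel $1$-forms $\alpha$ on $\overline\Omega$, set $I(\alpha):=\int\int_0^1\alpha(\dot\gamma)\sigma_w\,dt\,dQ$. This defines a vector measure, which is absolutely continuous with respect to $m|_\Omega$ by Remark \ref{consequences}(a). So $I(\alpha)=\int_\Omega\alpha(J)\,dm$ for an integrable vector field $J$. Since $I(\alpha)\ge0$ whenever $\alpha\ge0$ on $\overline\C$, we have $J\in\overline\C$ a.e. By \eqref{parts}, $I(d\phi)=\int\phi w\,dm$. Finally, \eqref{fluxbound}, the bound on $|\dot\gamma|_h$ and H\"older's inequality give $|I(\alpha)|\le C\|w\|_{L^p}\||\alpha|_h\|_{L^{p'}}$, which proves the estimate.
\end{proof}

\section{Poincar\'e inequalities and timelike Ricci curvature}

To treat the three theorems together, we allow a general way of measuring causal vectors.

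\begin{definition}
A \emph{gauge} is a continuous function $F:\overline\C\to[0,\infty)$ that is positively $1$-homogeneous on each fiber and positive on timelike vectors. For a locally Lipschitz function $f$ we set, at points of differentiability,
\begin{align*}
\delta^F_\lambda f(x):=\sup_{v\in T_xM\text{ timelike}}\frac{(\lambda|v|_g-d_xf(v))_+}{F(v)}\in[0,\infty].
\end{align*}
\end{definition}

This is a Borel function. Where it is finite, continuity gives
\begin{align}
(\lambda|v|_g-d_xf(v))_+\le F(v)\,\delta^F_\lambda f(x)\quad\text{for all }v\in\overline\C\cap T_xM. \label{defect}
\end{align}
For $F=L_1$ we recover $\delta_\lambda f$. If $f$ is causal, the infimum of $d_xf(v)$ over unit timelike $v$ is $|\nabla f(x)|_g$. So for $F=|\cdot|_g$ and causal $f$ we have $\delta_1^Ff=(1-|\nabla f|_g)_+$.

\begin{proposition}\label{transfer}
Let $\Omega$ be a causal domain, $F$ a gauge, $1\le p<\infty$ and $0<P<\infty$. Assume that every needle $(\gamma,\rho)$ with $\gamma([0,1])\subseteq\Omega$ satisfies
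\begin{align}
\inf_c\|\varphi-c\|_{L^p(\rho)}\le P\|\delta\|_{L^p(\rho)} \label{hyp}
\end{align}
for all Lipschitz $\varphi$ and all Borel $\delta:[0,1]\to[0,\infty)$ with $|\varphi'|\le F(\dot\gamma)\delta$ a.e. Then for every $\lambda\ge0$ and every locally Lipschitz $f:\Omega\to\R$ there is a $\lambda$-steep $u:\Omega\to\R$ with
\begin{align*}
\|f-u\|_{L^p(\Omega)}\le R:=P\,\|\delta^F_\lambda f\|_{L^p(\Omega)}.
\end{align*}
\end{proposition}
\begin{proof}
If $R=\infty$, take $u=\lambda\tau$. So let $R<\infty$.

\step{Step 1: Relatively compact subdomains.}
Let $\Omega'\Subset\Omega$ be a causal domain, and let $\mathcal S$ be the non-empty convex set of bounded $\lambda$-steep functions on $\Omega'$. By the Hahn--Banach theorem,
\begin{align*}
\inf_{u\in\mathcal S}\|f-u\|_{L^p(\Omega')}=\sup_{\|w\|_{L^{p'}(\Omega')}\le1}\ \inf_{u\in\mathcal S}\int_{\Omega'}(u-f)w\,dm.
\end{align*}
We show that this is at most $R$. Fix $w$ for which the inner infimum is finite. By Lemma \ref{duality}, $w$ is admissible and $\inf_{\mathcal S}\int uw\,dm\le\lambda\ell(w)$. For $\lambda=0$ we use here that $\mathcal S$ contains $0$ and all bounded steep functions.

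Let $Q$ be given by Theorem \ref{localization} for $\Omega'$ and $w$. On each needle $f\circ\gamma$ is Lipschitz. Let $\varphi$ be a primitive of $(\lambda|\dot\gamma|_g-(f\circ\gamma)')_+$. By Remark \ref{consequences}(a) and \eqref{defect}, on $Q$-a.e.\ needle we have $0\le\varphi'\le F(\dot\gamma)\,(\delta_\lambda^Ff)\circ\gamma$ a.e. Therefore
\begin{align*}
\lambda\ell(w)-\int_{\Omega'}fw\,dm
&=\int\int_0^1\big(\lambda|\dot\gamma|_g-(f\circ\gamma)'\big)\sigma_w\,dt\,dQ
\le\int\int_0^1\varphi'\sigma_w\,dt\,dQ\\
&\le P\int\|w\|_{L^{p'}(\eta)}\,\|\delta^F_\lambda f\|_{L^p(\eta)}\,dQ\le R.
\end{align*}
The equality uses parts (i) and (iii) of Theorem \ref{localization} and \eqref{parts}. The first inequality uses $\sigma_w\ge0$, the second uses \eqref{parts} and \eqref{hyp}, and the third uses H\"older's inequality and (i).

\step{Step 2: Exhaustion.}
Let $U_k\Subset\Omega$ be open sets increasing to $\Omega$. The sets $\Omega_k:=I^+(U_k)\cap I^-(U_k)$ are causal domains increasing to $\Omega$, and each lies in the compact subset $J^+(\overline U_k)\cap J^-(\overline U_k)$ of $\Omega$. Step 1 gives $\lambda$-steep functions $u_k$ on $\Omega_k$ with $\|f-u_k\|_{L^p(\Omega_k)}\le R+1/k$.

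Averaging the inequalities of Remark \ref{sandwich} over $A^\pm$ shows that $u_k(z)$ stays bounded as $k\to\infty$, for every $z\in\Omega$. Pass to a subsequence that converges on a countable dense set. Put $u:=\limsup u_k$ and $\underline u:=\liminf u_k$. Then $u$ is $\lambda$-steep. If $x\ll y$, some point of the dense set lies chronologically between them, so $u(x)\le\underline u(y)$. Hence $\underline u(y)=u(y)$ whenever the restriction of $u$ to the flow line of $X$ through $y$ is continuous at $y$. By monotonicity this excludes only countably many points on each flow line. So $u_k\to u$ a.e., and Fatou's lemma concludes the proof.
\end{proof}

\heading{Proof of the inequalities}

\begin{proof}[Proof of Theorem \ref{main}, (i)$\Rightarrow$(ii)]
Take $F=|\cdot|_g$ and $\lambda=1$. On a needle in $\Omega$ we have $F(\dot\gamma)=d(\gamma(0),\gamma(1))\le D$. The bound $\Ric(\dot\gamma,\dot\gamma)\ge KF(\dot\gamma)^2$ holds by (i), and on lightlike needles by continuity. Lemma \ref{needlePI}(ii) gives \eqref{hyp} with $p=2$ and $P^{-2}=\pi^2/D^2+K/2$. Apply Proposition \ref{transfer}.
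\end{proof}

\begin{proof}[Proof of \eqref{PI}]
Again take $F=|\cdot|_g$ and $\lambda=1$. On a timelike needle parametrized by proper time, \eqref{ray} gives $\xi''+\frac Kn\xi\le0$ on an interval of length at most $D$. So \eqref{hyp} follows from \eqref{onedim}. On all other needles $F(\dot\gamma)=0$ and \eqref{hyp} is trivial. Apply Proposition \ref{transfer}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Take $F=L_1$. Lemma \ref{geodesics} for $E=\overline\Omega$ gives $\Lambda<\infty$ and a constant $\kappa$. By Lemma \ref{needlePI}(i), \eqref{hyp} holds for every $p$ with $P=\Lambda C_\kappa$. Under the strong energy condition, Lemma \ref{needlePI}(ii) with $K=0$ and $D=\Lambda$ gives \eqref{hyp} for $p=2$ with $P=\Lambda/\pi$. Apply Proposition \ref{transfer}.
\end{proof}

\begin{remark}
If $\Ric(v,v)>0$ for all timelike $v$, then $F(v)=\sqrt{\Ric(v,v)}$ is a gauge. Lemma \ref{needlePI}(ii) with $K=1$ and $D=\infty$ then gives a global inequality of Brascamp--Lieb type. For every locally Lipschitz $f:M\to\R$ there is a causal function $u:M\to\R$ with
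\begin{align*}
\int_M|f-u|^2\,dm\le\frac n{n+1}\int_M\ \sup_{v\in T_xM\text{ timelike}}\frac{(d_xf(v))_-^2}{\Ric(v,v)}\,dm(x).
\end{align*}
\end{remark}

\heading{Optimality and the converse implication}

Both remaining statements rest on the fact that \eqref{PI} can be tested on a single normal geodesic, however wide the domain is.

\begin{lemma}\label{testing}
Let $(0,L)\times\Sigma$ be an open subset of $M$ on which $g=-dt^2+g_t$, with $\partial_t$ future directed. Let $B\subseteq\Sigma$ be a coordinate ball such that the Riemannian metrics $g_t$ extend smoothly to $[0,L]\times B$, and put $\rho_z(t):=\sqrt{\det g_t(z)}$. Let $\Omega$ be a causal domain with $(0,L)\times B\subseteq\Omega\subseteq(0,L)\times\Sigma$. Assume that, for some $p$ and $P$, every causal $C^1$-function $f$ on $\Omega$ admits a steep function $u$ satisfying \eqref{PI}. Then
\begin{align*}
\inf_c\|\varphi-c\|_{L^p(\rho_z)}\le P\|\varphi'\|_{L^p(\rho_z)}\quad\text{for all }z\in B,\ \varphi\in C^1([0,L]).
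\end{align*}
\end{lemma}
\begin{proof}
Let $0\le\chi\in C_c^\infty(B)$ and set
\begin{align*}
f(t,z):=t-\ep\chi(z)\int_0^t|\varphi'(s)|\,ds.
\end{align*}
For small $\ep>0$ this function is causal on $\Omega$. Its defect $(1-|\nabla f|_g)_+$ vanishes for $z\notin\operatorname{supp}\chi$ and equals $\ep\chi|\varphi'|+O(\ep^2)$ uniformly elsewhere. If $u$ is steep, $z\in B$ and $s\le t$, then
\begin{align*}
(u-f)(t,z)-(u-f)(s,z)\ge\ep\chi(z)|\varphi(t)-\varphi(s)|.
\end{align*}
By Lemma \ref{monotone}, $\|(u-f)(\cdot,z)\|_{L^p(\rho_z)}\ge\ep\chi(z)\inf_c\|\varphi-c\|_{L^p(\rho_z)}$. Insert this into \eqref{PI}, divide by $\ep$ and let $\ep\to0$. We obtain
\begin{align*}
\int_B\chi^p\,\inf_c\|\varphi-c\|^p_{L^p(\rho_z)}\,dz\le P^p\int_B\chi^p\,\|\varphi'\|^p_{L^p(\rho_z)}\,dz.
\end{align*}
The integrands are continuous in $z$ and $\chi$ is arbitrary, so the lemma follows.
\end{proof}

\begin{proof}[Proof of the optimality in Theorem \ref{sharp}]
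Suppose that \eqref{PI} always holds with a constant $P'$. Let $L\le D$ be finite, and let $\xi$ be smooth and positive on $[0,L]$ with $\xi''+\frac Kn\xi\le0$. Consider
\begin{align*}
M=\Omega=(0,L)\times S^n,\qquad g=-dt^2+r^2\xi(t)^2g_{S^n},
\end{align*}
where $g_{S^n}$ is the unit round metric. This spacetime is globally hyperbolic and has timelike diameter $L$. For $v=\partial_t+Y$ with $Y$ tangent to $S^n$,
\begin{align*}
\Ric(v,v)=-n\frac{\xi''}\xi+\Big(\frac{\xi''}\xi+(n-1)\frac{(\xi')^2+r^{-2}}{\xi^2}\Big)g(Y,Y).
\end{align*}
For timelike $v$ this is at least $K(1-g(Y,Y))=K|v|_g^2$. If $n=1$, this holds because the right side is $-(\xi''/\xi)|v|_g^2$. If $n\ge2$, it holds once $r$ is so small that the bracket is at least $-K$.

By Lemma \ref{testing}, \eqref{onedim} holds with the constant $P'$ for this $\xi$ and all $\varphi\in C^1$. General $\xi$ and $\varphi$ are handled by restricting to compact subintervals of $(0,L)$ and mollifying, which preserves $\xi''+\frac Kn\xi\le0$. Hence $P'\ge P_p(K,n,D)$.
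\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, (ii)$\Rightarrow$(i)]
Suppose that $\Ric(v,v)<K$ for a unit timelike vector $v\in T_{x_0}M$. Let $\Sigma$ be a small piece of $\exp_{x_0}(v^\perp)$ around $x_0$. It is spacelike, and its second fundamental form vanishes at $x_0$. In Gaussian coordinates around $\Sigma$ we have $g=-dt^2+g_t$. Choose a causally convex open neighborhood $U$ of $x_0$ within these coordinates, a coordinate ball $B\subseteq\Sigma$ around $x_0$, and $D_0>0$ with $[0,D_0]\times B\subseteq U$.

Let $D\le D_0$. Since $dt\ge|\cdot|_g$ on causal vectors over $U$, the set $\Omega:=U\cap\{0<t<D\}$ is a causal domain with $\diam(\Omega)\le D$. Put $\rho:=\rho_{x_0}$ and $W:=-\log\rho$. The Riccati equation gives $W'(0)=0$ and $W''(0)=\Ric(v,v)$. We can therefore choose $D$ so small that
\begin{align*}
\Theta:=\frac{\pi^2}{D^2}+\frac K2>0\quad\text{and}\quad\frac{W''}2+\frac{(W')^2}4<\frac K2\ \text{ on }[0,D].
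\end{align*}
Let $\sigma:=\rho^{1/2}\sin(\pi t/D)$, let $\varphi$ be a primitive of $\sigma/\rho$, and set $I:=\int_0^D\sigma^2/\rho\,dt=\|\varphi'\|^2_{L^2(\rho)}$. Identity \eqref{id1} in the appendix gives $\int_0^D(\sigma')^2/\rho\,dt<\Theta I$. By (ii) and Lemma \ref{testing}, there is $c$ with $\|\varphi-c\|^2_{L^2(\rho)}\le I/\Theta$. Then
\begin{align*}
I=\int_0^D\sigma\varphi'\,dt=-\int_0^D\sigma'(\varphi-c)\,dt<\sqrt{\Theta I}\,\sqrt{I/\Theta}=I,
\end{align*}
a contradiction.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{needlePI}(ii)}

Let $\rho=e^{-W}$ on an interval $[a,b]$, where $W$ is Lipschitz and $W'$ has bounded variation. Let $\sigma$ be Lipschitz with $\sigma(a)=\sigma(b)=0$, and set $\beta:=\sigma\rho^{-1/2}$ and $\zeta:=\sigma/\rho$. Then
\begin{align*}
(\sigma')^2/\rho=(\beta'-W'\beta/2)^2=(\zeta'-W'\zeta)^2\rho.
\end{align*}
Expanding the squares and integrating the mixed terms by parts gives
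\begin{align}
\int_a^b\frac{(\sigma')^2}\rho\,dt&=\int_a^b\Big((\beta')^2+\frac{(W')^2}4\beta^2\Big)dt+\frac12\int_a^b\beta^2\,dW', \label{id1}\\
\int_a^b\frac{(\sigma')^2}\rho\,dt&=\int_a^b(\zeta')^2\rho\,dt+\int_a^b\zeta^2\rho\,dW'. \label{id2}
\end{align}

Now let $(\gamma,\rho)$ be a needle and $[a,b]\subseteq(0,1)$. On this interval $\xi$ is positive and semiconcave, so $W=-n\log\xi$ has the required regularity. By \eqref{ray},
\begin{align*}
dW'\ge\big(KF^2+\tfrac1n(W')^2\big)dt.
\end{align*}
Let $c$ be the $\rho$-mean of $\varphi$ on $[a,b]$ and put $\sigma(t):=\int_t^b(\varphi-c)\rho\,ds$. Set
\begin{align*}
V:=\int_a^b(\varphi-c)^2\rho\,dt=\int_a^b\frac{(\sigma')^2}\rho\,dt,\qquad I:=\int_a^bF^2\frac{\sigma^2}\rho\,dt.
\end{align*}
Since $b-a\le1$ and $F\le D$, Wirtinger's inequality gives $\int(\beta')^2dt\ge\pi^2\int\beta^2dt\ge\pi^2I/D^2$. So \eqref{id1} yields $V\ge(\pi^2/D^2+K/2)I$. The inequality
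\begin{align*}
(\zeta')^2+\tfrac1n(W'\zeta)^2\ge\tfrac1{n+1}(\zeta'-W'\zeta)^2
\end{align*}
and \eqref{id2} yield $V\ge V/(n+1)+KI$. Together these show $V\ge\Theta I$. Hence
\begin{align*}
V=\int_a^b\sigma\varphi'\,dt\le\int_a^b|\sigma|F\delta\,dt\le\sqrt I\,\|\delta\|_{L^2(\rho)}\le\sqrt{V/\Theta}\,\|\delta\|_{L^2(\rho)}.
\end{align*}
Thus $\Theta V\le\|\delta\|_{L^2(\rho)}^2$. Letting $a\to0$ and $b\to1$ completes the proof. \qed

\subsection{A lemma on monotone functions}

\begin{lemma}\label{monotone}
Let $\varphi:[0,L]\to\R$ be continuous, and let $\psi:(0,L)\to\R$ satisfy $\psi(t)-\psi(s)\ge|\varphi(t)-\varphi(s)|$ for $s\le t$. Then there is $c\in\R$ with $|\varphi-c|\le|\psi|$ on $(0,L)$.
\end{lemma}
\begin{proof}
The function $\psi$ is non-decreasing. Choose $t_0\in[0,L]$ with $\psi\le0$ on $(0,t_0)$ and $\psi\ge0$ on $(t_0,L)$, and put $c:=\varphi(t_0)$. If $s$ lies strictly between $t_0$ and $t$, then $|\varphi(t)-\varphi(s)|\le|\psi(t)-\psi(s)|\le|\psi(t)|$. Let $s\to t_0$.
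\end{proof}

\end{document}
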